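# One Spare Dimension: Towards an Explanation of Why Squared-Norm Word Embeddings Can Be Trained

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2015) train word vectors by fitting log co-occurrence counts with $|v_w+v_{w'}|^2+C$. They use the *isotropy* of word vectors to explain why the fitted vectors solve analogies. The current paper asks whether isotropy also explains why this nonconvex fit succeeds. It does, provided training is given one spare dimension, and that dimension is necessary.

Let the true vectors be isotropic in $\mathbb R^d$, with $d$ large. In dimension $d+1$, every second-order critical point recovers them up to the noise level. In dimension $d$, even exact data from the model's own prior give a spurious local minimum, in which the vectors crowd into a narrow cone. The same analysis shows that for such point clouds the squared stress of distance geometry needs no spare dimension at all.

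## 1 Introduction

The random walk model of Arora et al. (2015) predicts that the co-occurrence count of words $i,j$ satisfies $\log X_{ij}\approx |v_i+v_j|^2+C$, after scaling. This suggests their **SN** (Squared Norm) objective

$$\sum_{i,j} f_{ij}\,\big(|v_i+v_j|^2+C-\log X_{ij}\big)^2 .$$

They observe that weighted low-rank fitting is NP-hard, and that gradient descent nevertheless does well. Their analysis shows that the true vectors are a good solution. It leaves open whether there are bad solutions at which training could stop.

We study this question through the *second-order critical points*, where the gradient vanishes and the Hessian is positive semidefinite. These include all local minima. Let $d$ be the true dimension and $k$ the training dimension. For isotropic word vectors we prove the following.

1. For all $k\ge d$, every such point has relative error $O(d^{-1/2})$, plus a noise term.
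2. For $d+1\le k\le 2d$, only the noise term remains. With exact data, every such point is a global minimum.
3. For $k=d$, statement 2 is false with high probability under the model's prior. It remains true at points whose mean vector is short, and in particular whenever the *fitted* vectors are isotropic.

No initialization, regularizer or bound on the iterates is assumed.

## 2 Training word vectors: the mystery and the explanation

Two lines of work come close to the question.

**Low-rank factorization:** Matrix sensing has no spurious local minima under a restricted isometry property (Bhojanapalli et al., 2016; Ge et al., 2017). SN lacks this property, since the length of one vector enters a whole row of the fit. Li et al. (2016), motivated partly by word embeddings, analyze weighted low-rank approximation by alternating minimization with clipping. Their weight matrix may be sparse, but it must be within relative spectral distance $O(d^{-2})$ of the all-ones matrix. They do not treat SN, where the bias of a word is tied to its length.

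**The squared stress:** Replacing $|v_i+v_j|^2+C$ by $|v_i-v_j|^2$ gives the *squared stress* of distance geometry. It can have spurious local minima when $k=d$ (Song et al., 2025; Criscitiello et al., 2025). The latter paper rules them out for well-conditioned Gaussian points when $k\gtrsim d+\log n$, where $n$ is the number of points. Criscitiello (2026) does so for all point sets when $k\ge 2d+2$, and Yan and Zhao (2026) when $k\ge d+1$.

The theorem of Yan and Zhao is the closest earlier result. It requires exact data and equal weights, and they leave stability open. It does not address SN. For isotropic clouds in high dimension, our Theorem 3 reaches $k=d$ and allows noise and unequal weights.

### 2.1 Our explanation

The squared stress ignores translations, but SN does not. Suppose all words share a large component $t$ in one coordinate. Changes of size $1/t$ in that coordinate then alter the squared lengths by $\Theta(1)$, while barely changing the centered inner products. The coordinate has become a bias term, and only $k-1$ coordinates are left for meaning. When $k=d$, one true direction is lost, and we show that a barrier prevents its recovery.

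A mean vector occupies only one direction. So when $k>d$ there should be another direction into which a missing coordinate can be written. The main work is to show that this direction cannot already be filled with junk.

Two of our tools are borrowed. The stress operator comes from rigidity theory (Connelly, 1982). Averaging the Hessian over many tangent directions is standard for low-rank semidefinite programs (Bandeira et al., 2016; Mei et al., 2017), and Criscitiello et al. (2025) use randomized directions for the squared stress.

## 3 The setting

**Notation.** The words $i=1,\dots,n$ carry positive probabilities $p_i$, and $\mathbb E$ averages over words. For scalar or vector functions of a word, put $\langle g,h\rangle=\mathbb E\,g\cdot h$, with norm $\|g\|$. Put $\tilde g=g-\mathbb Eg$ and $g_\theta=\theta\cdot g$. Euclidean length is $|\cdot|$.

A kernel $H$ acts by $(Hg)_i=\sum_jp_jH_{ij}g_j$ and has Hilbert–Schmidt norm $\|H\|^2=\sum p_ip_jH_{ij}^2$. For matrices, $\|\cdot\|$ is the Frobenius norm.

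**Model details:** We minimize, over $v_i\in\mathbb R^k$ and $C\in\mathbb R$,

$$\sum_{i,j}p_ip_j(1+\epsilon_{ij})\big(|v_i+v_j|^2+C-L_{ij}\big)^2,\qquad L_{ij}=|v_i^*+v_j^*|^2+C^*+N_{ij}. \tag{3.1}$$

Here $v_i^*\in\mathbb R^d$, and $\epsilon$ and the noise $N$ are symmetric. Put $\nu=\|N\|$. We assume:

- **(A1)** $|\mathbb Ev^*|\le\delta$ and $\|\mathrm{Cov}(v^*)-I\|_{op}\le\delta$.
- **(A2)** $d/\kappa\le|v_i^*|^2\le\kappa d$ for all $i$, and $\mathbb E(\theta\cdot v^*)^4\le\kappa$ for all unit $\theta$.
- **(A3)** $|\epsilon_{ij}|\le\delta$.

Assumption (A1) is Property B of Arora et al., together with a small mean. The *error* of a solution is

$$\rho=\tfrac12\|R^0\|,\qquad R^0_{ij}=|v_i+v_j|^2+C-|v_i^*+v_j^*|^2-C^* .$$

By (4.1) below, $\rho$ bounds the distance between the fitted and true centered Gram kernels. The true kernel has norm about $\sqrt d$. If $\rho=0$, all analogy scores are exactly right.

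**The prior:** We say that the vectors come from *the prior* if they are i.i.d. of the form $v_i^*=s_ig_i$. Here $g_i\sim N(0,I_d)$, and the independent scalar $s_i$ lies in a fixed compact subset of $(0,\infty)$ and has second moment 1. Up to scale this is the prior of Arora et al., with a lower bound on $s_i$ added.

When $n\ge d^2$ and $\log n=o(d)$, such vectors satisfy (A1)–(A3) with $\delta=o(1)$ and high probability (Appendix D). This holds for constant weights. It also holds for any fixed power of the predicted counts, provided the self-pairs are given weight $p_i^2$.

## 4 Critical points

**Theorem 1.** *For every $\kappa$ there are $\delta>0$, $d_0$ and $K$ with the following property. Assume (A1)–(A3) and $k\ge d\ge d_0$. Let $(v,C)$ be a second-order critical point of (3.1).*

*(a) We have $\rho\le K(1+\nu)$.*

*(b) Suppose also that $\max|N_{ij}|\le\delta$ and $k\le2d$. If $k\ge d+1$, or if $|\mathbb Ev|\le\delta\sqrt d$, then $\rho\le3\nu$.*

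The spare dimension cannot be removed.

**Theorem 2.** *Let the vectors come from the prior, with $d\to\infty$, $n/d^3\to\infty$ and $\log n=o(d)$. Take constant weights, $N=0$ and $k=d$. With probability tending to 1, (3.1) has a local minimum with $\rho=1+o(1)$ and $|\mathbb Ev|/d\to\infty$.*

At this minimum $\mathbb E|\tilde v|^2=O(d)$, so almost all the vectors are nearly parallel. The trap is caused by the plus sign.

**Theorem 3.** *In (3.1) and in $R^0$, replace sums of vectors by differences and delete $C,C^*$. Then Theorem 1(a) holds, and Theorem 1(b) holds for all $d\le k\le 2d$ with no condition on $\mathbb Ev$.*

**Scope.** In our units, an error $\beta$ in the log counts gives $\nu=O(d\beta)$. Arora et al. (2016, Theorem 2.2) obtain $\beta=\tilde O(1/d)$ for their model's probabilities when $n\ge d^2$ and the drift is slow enough. Part (a) then gives relative error $\tilde O(d^{-1/2})$. Part (b) needs the smaller error $\beta\le c/d$.

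We do not prove a running time. Truncated GloVe weights are covered when no count is truncated or when all are, but not in between.

**The stress operator.** Put $z=v+\mathbb Ev$ and $y=v^*+\mathbb Ev^*$, with means $m,m^*$ and covariances $\Sigma,\Sigma_*$. Then

$$|v_i+v_j|^2+C=2\tilde z_i\cdot\tilde z_j+|z_i|^2+|z_j|^2+(C-|m|^2).$$

We use $(z,\,C-|m|^2)$ as coordinates, which preserves second-order criticality. Let $\Delta_{ij}=\tilde z_i\cdot\tilde z_j-\tilde y_i\cdot\tilde y_j$ and $D=\|\Delta\|$. For a function $a$ with $2a=|z|^2-|y|^2+\text{const}$, we have

$$R^0_{ij}=2\Delta_{ij}+2a_i+2a_j,\qquad \rho^2=D^2+2\|\tilde a\|^2+4(\mathbb Ea)^2, \tag{4.1}$$

$$2\tilde a_i=\Delta_{ii}-\operatorname{tr}\Delta+2m\cdot\tilde z_i-2m^*\cdot\tilde y_i. \tag{4.2}$$

The weighted residual is $R_{ij}=(1+\epsilon_{ij})(R^0_{ij}-N_{ij})$. At a critical point it has mean zero. So we can write

$$R_{ij}=2\Lambda_{ij}+2r_i+2r_j,\qquad \Lambda\mathbf 1=0,\qquad \mathbb Er=0.$$

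Note that $\|\Lambda\|=O(\rho+\nu)$. The *stress operator* is $Sg=\Lambda g+rg$. Call $x$ *tangent* if $x_i\cdot z_i=0$ for every $i$.

**Lemma 4.** *At a second-order critical point, $Sz=0$ and*

$$-\langle y,Sy\rangle\ge(1-\delta)\rho^2-\nu\rho. \tag{4.3}$$

*For tangent $x$, with $M=\mathbb E\,x\tilde z^\top$,*

$$-\langle x,Sx\rangle\le(1+\delta)\big(\mathbb E\,x^\top\Sigma x+\operatorname{tr}M^2\big)\le2(1+\delta)\,\mathbb E\,x^\top\Sigma x. \tag{4.4}$$

**Lemma 5.** *Let $2\le q\le k$, and let $\lambda$ be the $q$-th smallest eigenvalue of $\Sigma$. At a second-order critical point $S\succeq-\tau_q$, where*

$$\tau_q=(1+\delta)\,\lambda\,\frac{\sqrt q+1}{\sqrt q-1}+\frac{2\|\Lambda\|}{q-1}.$$

Here is the plan. Since $Sz=0$, we may subtract any linear function of $z$ from $y$ in (4.3) and apply Lemma 5 to the remainder. Taking $q$ proportional to the error gives part (a). For part (b) we show in turn that $r$ is small, that $\tilde z$ is nearly linear in $\tilde y$, and that no true direction is missing. A final use of (4.3) then makes the recovery exact.

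# Supplementary Material: Proofs

## A Proof of Theorem 1

We derive the theorem from Lemmas 4 and 5, which are proved in Section A.3. Assumptions (A1) and (A2) hold for $y$ and $\tilde y$ with adjusted constants. The letter $c$ denotes a positive constant that may change from line to line.

### A.1 Bounded error

The nonzero eigenvalues of $\Sigma$ and $\Sigma_*$ are those of the two centered Gram kernels. If $q\le d/2$, at least $d/2$ eigenvalues of $\Sigma$ are at least $\lambda$. So the Hoffman–Wielandt inequality gives

$$\lambda\le1+\delta+D\sqrt{2/d}. \tag{A.1}$$

Put $\phi=1+\rho+\nu$. Apply Lemma 5 with $q=\lfloor d/2\rfloor$ to $y$ itself. By (4.3), $(1-\delta)\rho^2-\nu\rho\le O(d+\phi\sqrt d)$, so $\phi=O(\sqrt d+\nu)$. This proves (a) if $\nu\ge\sqrt d$.

Otherwise $\phi=O(\sqrt d)$. Take $q=\lceil K_0\phi\rceil$ for a large constant $K_0$. For large $d$ we have $q\le d/2$ and $\lambda=O(1)$.

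Regress $\tilde y=T\tilde z+w$, with the coordinates of $w$ orthogonal to those of $\tilde z$. Let $W=\mathrm{Cov}(w)$ and $\Pi=\Sigma_*-W$. Since $Sz=0$, we have $\langle y_\theta,Sy_\theta\rangle=\langle w_\theta,Sw_\theta\rangle$ for every $\theta\perp m^*-Tm$. In the one remaining direction, apply Lemma 5 to $y_\theta$ directly. This gives

$$-\langle y,Sy\rangle\le\tau_q\,(\operatorname{tr}W+O(1)). \tag{A.2}$$

Split $\Delta$ into blocks along the span of the coordinates of $\tilde z$ and its complement. Applying Hoffman–Wielandt to the first block gives

$$D^2\ge\sum_{s\le d}(\lambda_s-\mu_s)^2+2\operatorname{tr}W\Pi+\|W\|^2,$$

where $\lambda_s,\mu_s$ are the eigenvalues of $\Sigma,\Pi$ in decreasing order. In particular $\operatorname{tr}W\Sigma_*\le D^2$, so $\operatorname{tr}W=O(D^2)$. Also $\lambda_s\ge\lambda$ for all but at most $q$ indices. Hence

$$\lambda\operatorname{tr}W\le\operatorname{tr}W\Pi+\tfrac12\|W\|^2+\tfrac12\|(\lambda I-\Pi)_+\|^2\le\tfrac12D^2+\tfrac12q\lambda^2 .$$

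Now $\tau_q=(1+\delta)(1+O(K_0^{-1/2}))\lambda+O(1/K_0)$. For large $K_0$ and small $\delta$, (4.3) and (A.2) therefore yield

$$(1-\delta)\rho^2-\nu\rho\le\tfrac23\rho^2+O(K_0\phi).$$

Thus $\rho=O(1+\nu)$. ∎

### A.2 Exact recovery

If (b) fails for some $\kappa$, there is a sequence of counterexamples with $d\to\infty$ and $\delta\to0$. We show that $\rho\le(2+o(1))\nu$ along a subsequence, which is a contradiction. Estimates are uniform over words and unit vectors. Matrix error terms are in operator norm.

By part (a), $\rho=O(1)$, so $\|\Sigma\|_{op}=O(1)$. Since $\Delta$ has rank at most $3d$, bounding its diagonal by its nuclear norm gives

$$\mathbb E|\Delta_{ii}|\le\sqrt{3d}\,D. \tag{A.3}$$

Since $\|R-R^0\|=o(1)$, the kernel $\Xi=\Lambda-\Delta$ and the function $r-a$ have norm $o(1)$. Lemma 5 with $q=\lfloor d/2\rfloor$ and (A.1) give

$$S\succeq-(1+o(1)). \tag{A.4}$$

Now regress in the other direction. Put $\hat y=\Sigma_*^{-1/2}\tilde y$ and write $\tilde z=A\hat y+\omega$, with the coordinates of $\omega$ orthogonal to those of $\hat y$. Then

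$$\Sigma=AA^\top+\Omega,\qquad \Omega=\mathrm{Cov}(\omega),\qquad B:=\mathbb E\,\tilde z\tilde y^\top=A\Sigma_*^{1/2}=A+o(1).$$

Finally put $\ell^2=d+|m|^2$.

**Step 1: the function $r$ is small.** Applying (A.4) to the indicator of word $i$ gives $r_i+p_i\Lambda_{ii}\ge-O(1)$. As $|p_i\Lambda_{ii}|\le\|\Lambda\|$, we get $r_i\ge-O(1)$. By (4.2) and (A.3),

$$|z_i|^2=|y_i|^2+|m|^2+2a_i+O(\sqrt d).$$

Row $i$ of $\Delta$ has norm $O(|\tilde z_i|+\sqrt d)=O(\ell+|a_i|)$. Since $|R_{ij}-R^0_{ij}|\le\delta|R^0_{ij}|+2\delta$, it follows that

$$|r_i-a_i|+\|\Xi_{i\cdot}\|=o(\ell+|a_i|).$$

Hence $a_i\ge-o(\ell)$, so $|z_i|\ge c\ell$ and $\|\Lambda_{i\cdot}\|=O(|z_i|)+o(|r_i|)$. The equation $Sz=0$ reads

$$rz=-\Lambda\tilde z=B\tilde y-\Sigma\tilde z-\Xi\tilde z. \tag{A.5}$$

It gives $|r_i||z_i|=O(\|\Lambda_{i\cdot}\|)$. Consequently

$$r_i=O(1),\qquad |z_i|^2=|y_i|^2+|m|^2+O(\ell),\qquad |(\Xi\tilde z)_i|=o(\ell). \tag{A.6}$$

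Taking norms in (A.5) gives

$$\ell\|r\|=O(\|\Lambda\|)=O(\rho+\nu). \tag{A.7}$$

Thus $\|r\|=o(1)$. By the fourth moment bound, for unit $\theta$,

$$\mathbb E|r|y_\theta^2=o(1),\qquad \langle y_\theta,\Lambda y_\theta\rangle=|A\theta|^2-1+o(1). \tag{A.8}$$

Also $\mathbb E\,rz=\langle S\mathbf 1,z\rangle=0$, so $\mathbb E\,r\tilde z=0$. Multiplying (A.5) by $\tilde z^\top$ and averaging gives

$$Q:=AA^\top-\Sigma^2=\mathbb E\,r\tilde z\tilde z^\top+o(1). \tag{A.9}$$

**Step 2: a free direction leaves nothing missing.** Call a unit vector $\xi\in\mathbb R^k$ *free* if $\xi^\top\Sigma\xi=o(1)$ and $m\cdot\xi=o(\ell)$. We claim that if a free direction exists, then

$$|A\theta|^2\ge1-o(1)\quad\text{for all unit }\theta. \tag{A.10}$$

Use the tangent field $x=y_\theta(\xi-z_\xi z/|z|^2)$. By Cauchy–Schwarz and $z_\xi^2\le|z|^2$,

$$\|x-y_\theta\xi\|^2=\mathbb E\,y_\theta^2\frac{z_\xi^2}{|z|^2}\le O(1)\Big(\mathbb E\frac{z_\xi^2}{|z|^2}\Big)^{1/2}=o(1).$$

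So $\mathbb E\,x^\top\Sigma x=o(1)$. Since $|x|\le|y_\theta|$, (A.8) gives $\langle x,Sx\rangle=|A\theta|^2-1+o(1)$. Now (4.4) proves (A.10).

**Step 3: there is no junk.** We show that $\operatorname{tr}\Sigma\Omega=o(1)$. Splitting $\Delta$ along the span of the coordinates of $\hat y$ gives

$$D^2=\|A^\top A-\Sigma_*\|^2+2\operatorname{tr}A^\top\Omega A+\|\Omega\|^2,\qquad \operatorname{tr}\Sigma\Omega=\operatorname{tr}A^\top\Omega A+\|\Omega\|^2. \tag{A.11}$$

Let $g=y-\Sigma_*^{-1/2}A^\top z$. Then $\Sigma_*^{1/2}\tilde g=(\Sigma_*-A^\top A)\hat y-A^\top\omega$, so

$$\|\tilde g\|^2=D^2-\operatorname{tr}\Sigma\Omega+o(1). \tag{A.12}$$

Because $Sz=0$, $S\mathbf 1=r$ and $\mathbb Er=0$,

$$\langle y,Sy\rangle=\langle\tilde g,S\tilde g\rangle+2\,\mathbb Eg\cdot\mathbb E\,r\tilde g. \tag{A.13}$$

Passing to a subsequence, we are in one of two cases.

*Case I: $|m|\|r\|\to0$.* The last term of (A.13) is $o(1)$. So (4.3) and (A.4) give $D^2\le\|\tilde g\|^2+o(1)$, and (A.12) finishes the step.

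*Case II: $|m|\|r\|\ge c$.* By (A.7) this excludes $|m|=o(\sqrt d)$, so $k\ge d+1$. Choose a unit $\theta$ whose span contains $\mathbb Eg$, and let $b=A\theta$. Apply (A.4) to the coordinates of $g$ orthogonal to $\theta$, which are centered, and apply (A.8) to $y_\theta$. We obtain

$$D^2\le\|\tilde g\|^2-\|\tilde g_\theta\|^2+1-|b|^2+o(1).$$

Here $0\le\|\tilde g_\theta\|^2=1-2|b|^2+b^\top\Sigma b+o(1)$. With (A.12), this gives

$$\operatorname{tr}\Sigma\Omega\le\min\{1-|b|^2,\ b^\top(I-\Sigma)b\}+o(1). \tag{A.14}$$

**Claim.** *In Case II, the smallest eigenvalue of $\Sigma$ tends to 0.*

Assume the claim, and let $\xi$ be a corresponding unit eigenvector. By (A.5), the function $(m\cdot\xi)\,r=-\Lambda\tilde z_\xi-r\tilde z_\xi$ has norm $o(1)$. Since $|m|\|r\|\ge c$, we get $m\cdot\xi=o(|m|)$. So $\xi$ is free, and (A.10) and (A.14) finish the step.

*Proof of the claim.* Suppose that $\Sigma\succeq\gamma I$ along a subsequence, for a fixed $\gamma\in(0,\frac12)$. By Hoffman–Wielandt, for each fixed $t\in(0,1)$ only $O(1)$ eigenvalues of $\Sigma$ are below $1-t$.

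We first show that the words with $r_i>t$ have total mass $O(\ell^{-4})$. Constants in this estimate may depend on $t$ and $\gamma$. For such a word, (A.5) and (A.6) give

$$z_i=(\Sigma+s)^{-1}(B\tilde y_i+\Sigma m)+o(\ell),\qquad s=r_i\in[t,O(1)].$$

Expand the squared length and bound its three terms.

- First, $|(\Sigma+s)^{-1}\Sigma m|^2\le(1-c)|m|^2$.
- Second, $|\Sigma^{-1/2}B\tilde y_i|\le(1+o(1))|y_i|$, and $\lambda/(\lambda+s)^2\le1/(1+t)$ whenever $\lambda\ge1-t$. Hence $|(\Sigma+s)^{-1}B\tilde y_i|^2\le(1-c)|y_i|^2+U_i^2$. Here $tU_i$ is the length of the projection of $B\tilde y_i$ on the remaining $O(1)$ eigenvectors.
- Third, let $h_i(s)=2\tilde y_i^\top B^\top(\Sigma+s)^{-2}\Sigma m/|m|$. The cross term is at most $|m|V_i$, where $V_i=|h_i(t)|+\int_t^{\max r}|h_i'(s)|\,ds$.

By (A2) and Minkowski's inequality, $\mathbb EU^4+\mathbb EV^4=O(1)$. Comparison with (A.6) shows that $r_i>t$ forces $U_i^2+\ell V_i\ge c\ell^2$. Markov's inequality gives the asserted mass.

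It follows that $|m|^2\,\mathbb E\,r_+^3\le t|m|^2\|r\|^2+o(1)$ for every fixed $t$. By (A.7), $|m|^2\,\mathbb E\,r_+^3=o(1)$.

For a unit eigenvector $\xi$ with eigenvalue $\lambda\ge\gamma$, (A.5) says

$$(\lambda+r)\tilde z_\xi=\xi\cdot B\tilde y-(m\cdot\xi)\,r-\Xi\tilde z_\xi.$$

Square this, multiply by $r_+$ and average. Each of the three terms on the right contributes $o(1)$. Therefore $\mathbb E\,r_+\tilde z_\xi^2=o(1)$.

Fix $\eta\in(0,\frac12)$. Let $\Phi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1-\eta$, and let $\Psi=I-\Phi$. The rank of $\Phi$ is bounded, so (A.9) now gives $\Phi Q\Phi\preceq o(1)$. Using $\Omega=\Sigma-AA^\top$ and $bb^\top\preceq AA^\top$, we have

$$\operatorname{tr}\Sigma\Omega\ \ge\ \operatorname{tr}\Phi(I-\Sigma)AA^\top-\operatorname{tr}\Phi Q+\tfrac12\operatorname{tr}\Psi\Omega,$$

$$b^\top(I-\Sigma)b\ \le\ \operatorname{tr}\Phi(I-\Sigma)AA^\top+\eta|b|^2.$$

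So (A.14) gives $\frac12\operatorname{tr}\Psi\Omega-\operatorname{tr}\Phi Q\le O(\eta)+o(1)$, with a constant independent of $\eta$. Hence $\Phi Q\Phi$ and $\Psi\Omega\Psi$ are both $O(\eta)+o(1)$. Since $\Omega\succeq0$, also $\Phi\Omega\Psi=O(\sqrt\eta)+o(1)$. Combining the blocks,

$$AA^\top=\Sigma^2\Phi+\Sigma\Psi+O(\sqrt\eta)+o(1).$$

For small $\eta$ this $k\times k$ matrix is at least $\gamma^2I/2$. But its rank is at most $d<k$. This contradiction proves the claim.

**Step 4: $A$ is nearly an isometry.** By Step 3 and (A.11), $\Omega=o(1)$. Since $r$ is bounded, (A.8) and (A.9) give $Q=o(1)$. Thus $\Sigma=AA^\top+o(1)=\Sigma^2+o(1)$, and each singular value of $A$ is within $o(1)$ of 0 or 1.

Suppose one of these $d$ singular values tends to 0. Then $\Sigma$ has $k-d+1$ eigenvalues tending to 0. If $k>d$, the span of their eigenvectors contains a unit vector orthogonal to $m$. If $k=d$, then $|m|=o(\ell)$ by hypothesis. Either way there is a free direction, contradicting (A.10). So $A^\top A=I+o(1)$.

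**Step 5: conclusion.** Now take $g=y-\Sigma_*^{1/2}(A^\top A)^{-1}A^\top z$. Then $\|\tilde g\|^2=(1+o(1))\operatorname{tr}A^\top\Omega A$. By (A.11), this is both $o(1)$ and at most $(\frac12+o(1))\rho^2$. Identity (A.13) holds for this $g$ too. With (4.3), (A.4) and (A.7), it gives

$$\big(\tfrac12-o(1)\big)\rho^2-\nu\rho\le O\Big(\frac{|\mathbb Eg|}{\ell}\,(\rho+\nu)\,\|\tilde g\|\Big). \tag{A.15}$$

Since $|\mathbb Eg|=O(\ell)$ and $\|\tilde g\|=o(1)$, we first get $\rho=o(1)$.

Then (4.2) and (A.3) give $\mathbb E|m\cdot\tilde z|=o(\sqrt d)$. We have $m\cdot\tilde z=(A^\top m)\cdot\hat y+m\cdot\omega$, and $\|m\cdot\omega\|=o(\ell)$. By (A2) and Hölder's inequality, the $L^1$ and $L^2$ norms of linear functions of $\hat y$ are comparable. So $|A^\top m|=o(\ell)$, and hence $|\mathbb Eg|=o(\ell)$.

The right side of (A.15) is therefore $o(1)(\rho+\nu)\rho$. This gives $\rho\le(2+o(1))\nu$. ∎

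### A.3 Analyzing the stress operator

**Proof of Lemma 4.** Replace $z$ by $z+tx$, keeping $C-|m|^2$ fixed. The fitted value for the pair $(i,j)$ changes by

$$2t\,(\tilde z_i\cdot\tilde x_j+\tilde x_i\cdot\tilde z_j+z_i\cdot x_i+z_j\cdot x_j)+t^2\,(2\tilde x_i\cdot\tilde x_j+|x_i|^2+|x_j|^2).$$

The coefficient of $t$ in the objective is $16\langle x,Sz\rangle$, so $Sz=0$. For tangent $x$, the coefficient of $t^2$ is at most

$$8\langle x,Sx\rangle+8(1+\delta)\big(\mathbb E\,\tilde x^\top\Sigma\tilde x+\operatorname{tr}M^2\big).$$

This coefficient is nonnegative, which gives the first inequality of (4.4). The second follows from Cauchy–Schwarz applied to $\operatorname{tr}M^2=\sum p_ip_j(\tilde z_i\cdot x_j)(\tilde z_j\cdot x_i)$.

Finally, (4.1) gives $\sum p_ip_jR_{ij}R^0_{ij}=4\langle z,Sz\rangle-4\langle y,Sy\rangle$. The left side is at least $4(1-\delta)\rho^2-4\nu\rho$, which proves (4.3). ∎

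**Proof of Lemma 5.** Let $e_1,\dots,e_q$ be orthonormal eigenvectors for the $q$ smallest eigenvalues of $\Sigma$, and let $E$ be their span. Let $u_i\in E$ be a unit vector parallel to the projection of $z_i$ on $E$, chosen arbitrarily if that projection is zero. Write $u^s=e_s\cdot u$. For a scalar function $g$, the fields

$$x^s=g\,(e_s-u^su),\qquad s=1,\dots,q,$$

are tangent. They satisfy $\sum_sx^s_i\cdot x^s_j=g_ig_j\,(q-2+(u_i\cdot u_j)^2)$. Since $\sum_{s,t}\|gu^su^t\|^2=\|g\|^2$,

$$\begin{aligned}\sum_s\langle x^s,Sx^s\rangle&=(q-1)\langle g,Sg\rangle-\langle g,\Lambda g\rangle+\sum_{s,t}\langle gu^su^t,\Lambda(gu^su^t)\rangle\\&\le(q-1)\langle g,Sg\rangle+2\|\Lambda\|\|g\|^2.\end{aligned}$$

Also $\sum_s\mathbb E\,x^{s\top}\Sigma x^s\le\lambda(q-1)\|g\|^2$.

Only the $E\times E$ block of $M^s=\mathbb E\,x^s\tilde z^\top$ enters $\operatorname{tr}(M^s)^2$. That block is $e_sb^\top-P^s$, where $b=\mathbb E\,g\tilde z_E$, $P^s=\mathbb E\,gu^su\tilde z_E^\top$, and $\tilde z_E$ is the projection of $\tilde z$ on $E$. By Bessel's inequality, both $|b|^2$ and $\sum_s\|P^s\|^2$ are at most $\lambda\|g\|^2$. Hence

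$$\sum_s\operatorname{tr}(M^s)^2=|b|^2-2\sum_sb^\top P^se_s+\sum_s\operatorname{tr}(P^s)^2\le\lambda(2+2\sqrt q)\|g\|^2.$$

Sum (4.4) over $s$ and divide by $q-1$. ∎

## B Proof of Theorem 2

Let $\mathcal Y$ be the span of the coordinates of $\tilde y$. By Appendix D, with high probability (A1) and (A2) hold with $\delta=o(1)$, and there is $\gamma=o(1/d)$ such that

$$|m^*|\le\gamma,\qquad|\mathbb E\psi^2\psi'|\le\gamma,\qquad\mathbb E|\psi^2-1|\ge c\qquad\text{for all unit }\psi,\psi'\in\mathcal Y. \tag{B.1}$$

Let $\sigma=1+o(1)$ be the smallest eigenvalue of $\Sigma_*$. After optimizing $C$, the objective is $4F$, where $F(z)=D^2+2\|\tilde a\|^2$. It suffices to find a suitable local minimum of $F$. Write $t=|m|$, and choose $t_0$ with $d\ll t_0\ll1/\gamma$.

**The barrier.** Suppose $t\ge t_0$ and $F\le\sigma^2$. Let $\zeta$ be the coordinate of $\tilde z$ along $m$. There are only $d-1$ other coordinates, so some unit $\psi\in\mathcal Y$ is orthogonal to all of them.

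Put $\beta=\langle\zeta,\psi\rangle$ and $s=-\langle\psi,\Delta\psi\rangle\ge\sigma-\beta^2$. Write $\Delta_{ij}=-s\psi_i\psi_j+\Gamma_{ij}$. Then $D^2=s^2+\|\Gamma\|^2$ and $\sigma^2\ge s^2\ge\sigma^2-2\sigma\beta^2$. So

$$F\ge\sigma^2-2\sigma\beta^2,\qquad\|\Gamma\|^2+2\|\tilde a\|^2\le2\sigma\beta^2. \tag{B.2}$$

The rank of $\Gamma$ is $O(d)$. So (4.2) and the nuclear norm bound give

$$2t\zeta=s(\psi^2-1)+2m^*\cdot\tilde y+h,\qquad\mathbb E|h|=O(\sqrt d\,|\beta|). \tag{B.3}$$

Every unit function in $\mathcal Y$ is bounded by $O(\sqrt d)$. By (B.1), the projection of $2t\zeta$ on $\mathcal Y$ therefore has norm $O(\gamma+d|\beta|)$. This norm is at least $2t|\beta|$. Since $t\gg d$, we get $\beta=O(\gamma/t)$, and the projection has norm $o(1)$.

On the other hand, now $s\ge1-o(1)$, so (B.1) and (B.3) give $\mathbb E|2t\zeta|\ge c$. Thus the part $\zeta^\perp$ of $\zeta$ orthogonal to $\mathcal Y$ has norm at least $c/t$. Testing $\Gamma$ on the unit function along $\zeta^\perp$ gives

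$$c/t^2\le\|\zeta^\perp\|^2\le\|\Gamma\|=O(\gamma/t).$$

We have shown that

$$t\ge t_0\ \text{ and }\ F\le\sigma^2\quad\Longrightarrow\quad t\ge c/\gamma>t_0\ \text{ and }\ F\ge\sigma^2-O(\gamma^2/t^2). \tag{B.4}$$

**A low point beyond the barrier.** In principal coordinates write $\tilde y=(\sqrt\sigma\,\psi,\ y')$. Put $h_0=\sigma(\psi^2-1)+2m^*\cdot\tilde y$ and $z=(t+h_0/(2t),\ y')$. Then $|z|^2-|y|^2=h_0^2/(4t^2)+\text{const}$. For fixed data and $t\to\infty$,

$$F=\sigma^2-\frac{\sigma\langle h_0,\psi\rangle^2}{2t^2}+O(t^{-4}),\qquad\langle h_0,\psi\rangle=\sigma\,\mathbb E\psi^3+2\sqrt\sigma\,m_1^* .$$

Given $\tilde y$, the vector $m^*$ has a density. So $\langle h_0,\psi\rangle\ne0$ almost surely. Hence some point with $t>t_0$ has $F=\sigma^2-\eta$ for some $\eta>0$.

The set $\{t\ge t_0,\ F\le\sigma^2-\eta\}$ is nonempty and closed. It is bounded, because (B.4) bounds $t$ and $D\le\sigma$ bounds $\tilde z$. A minimizer of $F$ on this set has $t>t_0$ by (B.4), so it is a local minimum of $F$. By (B.4) again, it has $F=1+o(1)$ and $|\mathbb Ev|=t/2\gg d$. ∎

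## C Proof of Theorem 3

By translation invariance, take $z=\tilde v$ and $y=\tilde v^*$, so that $m=m^*=0$. Now $R^0_{ij}=2a_i+2a_j-2\Delta_{ij}$ with $2a=|z|^2-|y|^2$, and the formula for $\rho^2$ in (4.1) is unchanged.

Define $\Lambda=-R/2$, $r=-\Lambda\mathbf 1$ and $Sg=\Lambda g+rg$. Then

$$\sum p_ip_jR_{ij}|x_i-x_j|^2=4\langle x,Sx\rangle .$$

For tangent $x$ we also have

$$\sum p_ip_j\big((z_i-z_j)\cdot(x_i-x_j)\big)^2=2\big(\mathbb E\,x^\top\Sigma x+\operatorname{tr}M^2\big).$$

Expanding the objective gives Lemma 4 as before. Lemma 5 and Section A.1 use only that lemma and the bounds $D\le\rho$ and $\|\Lambda\|=O(\rho+\nu)$. So they hold unchanged.

In Step 1 we now have

$$\Lambda_{ij}=\Delta_{ij}-a_i-a_j-\tfrac12(R-R^0)_{ij},\qquad\|a\|=O(1).$$

The row bound on $R-R^0$ again gives $|r_i-a_i|=o(\ell+|a_i|)$, and hence $|z_i|\ge c\ell$. As $\mathbb Ez=0$, only the centered part of row $i$ enters $(\Lambda z)_i$. That part has norm $O(|z_i|)+o(|r_i|)$. So $r_i=O(1)$ and (A.7) follow as before.

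Then $\|a\|\le\|a+\mathbb Ea\|\le\|r\|+o(1)=o(1)$, which gives $\|\Lambda-\Delta\|=o(1)$. This yields (A.8), and (A.9) follows from (A.5) because $z=\tilde z$.

Every function $g$ used afterwards is centered, so (A.13) holds with its last term equal to zero. Step 2, Case I of Step 3, and Steps 4 and 5 now apply for every $d\le k\le2d$. ∎

## D Properties of the prior

Let $d\to\infty$, $n\ge d^2$ and $\log n=o(d)$. Let $p_i\propto\exp(\alpha|v_i^*|^2/2d)$ for a fixed $\alpha\ge0$. All statements below hold with probability tending to 1. The concentration tools are in Vershynin (2018).

**The assumptions.** A union bound gives $|g_i|^2=(1+o(1))d$ for all $i$. This gives the length bounds, and $p_i=\Theta(1/n)$.

Truncate the weight function outside this range of lengths. The weighted vectors are then i.i.d., subgaussian and rotation invariant. Subgaussian mean and covariance estimation gives (A1) with $\delta=O(\sqrt{d/n})$, after rescaling by a constant. No rescaling is needed when $\alpha=0$.

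Chevet's inequality and Gaussian concentration give

$$\sup_{|\theta|=1}\sum_i|\theta\cdot v_i^*|^q=O(n+d^{q/2}),\qquad q=4,6. \tag{D.1}$$

The case $q=4$ completes (A2). Finally,

$$\exp(\alpha|v_i^*+v_j^*|^2/2d)\propto p_ip_j\exp(\alpha\,v_i^*\cdot v_j^*/d),$$

and $\max_{i\ne j}|v_i^*\cdot v_j^*|=O(\sqrt{d\log n})=o(d)$. This gives (A3) for distinct words.

**The estimates (B.1).** Let $\alpha=0$ and $n\gg d^3$. Condition on the vectors up to sign, so that the signs are independent and uniform. For fixed unit $\theta_1,\theta_2,\theta_3$, the average $\mathbb E\prod_s(\theta_s\cdot v^*)$ is a sum with random signs. By Hölder's inequality and (D.1), its squared coefficients sum to $O((n+d^3)/n^2)$.

Hoeffding's inequality on three $\frac1{10}$-nets of the sphere bounds this trilinear form uniformly by

$$O\big(\sqrt{d/n}+d^2/n\big)=o(1/d).$$

Centering changes it by $O(|\mathbb Ev^*|)=O(\sqrt{d/n})$. This proves the first two estimates.

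Slabs have VC dimension $O(d)$. So, uniformly in unit $\theta$, a constant fraction of the words satisfy $|\theta\cdot v_i^*|\le\frac12$. On these words the unit function $\psi\propto\tilde y_\theta$ has $|\psi|\le\frac12+o(1)$. This proves the third estimate. ∎
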